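# Dimension-Free Spectral-Norm Error Bounds for Non-Negative Semi-Orthogonal Matrices, with an Eigengap Theorem for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace of $\mathbb R^n$ has a non-negative orthonormal basis exactly when it is closed under component-wise absolute value. We prove that this fact is stable, uniformly in all dimensions. The spectral-norm distance from a subspace to the nearest range of a non-negative semi-orthogonal matrix (NSOM) equals, up to universal constants, the amount by which closure fails. A deterministic algorithm, polynomial-time in exact arithmetic, finds an NSOM whose range is within a universal factor of the nearest one. We also give a dimension-free spectral-norm error bound for non-negative matrices with nearly orthonormal columns.

As an application, suppose that the normalized Laplacian of a graph has a ratio $\lambda_{r+1}/\lambda_r$ above a universal constant. Then the graph contains $r$ disjoint clusters, each with outer conductance $O(\lambda_r/\sqrt{\lambda_{r+1}})$ and inner conductance $\Omega(\lambda_{r+1})$. They cover all but an $O(\lambda_r/\lambda_{r+1})$ fraction of the volume. None of the constants depends on $r$, although some are large.

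## 1 Introduction

Liu, Liu, Ma, Shao and So [1, 2] developed extreme point pursuit, a framework that uses error bounds to turn constant modulus problems into exactly penalized ones. Among their most difficult constraint sets is the NSOM set, which models clustering and orthogonal non-negative matrix factorization (ONMF). Their error bound for this set, like the earlier ones in [3, 4], has two limitations from the viewpoint of clustering.

First, it adds up the errors of all $r$ clusters, and its constant grows with $r$. It says little when there are many clusters and each is slightly perturbed. Second, it applies to a matrix that is already non-negative. A spectral method supplies only a subspace, and the rotation that exposes the clusters is unknown. It is not even known beforehand that such a rotation exists.

This paper removes both limitations. We work in the spectral norm, which controls every cluster and every linear combination of clusters. Our main result, Theorem 2, is a two-sided Lipschitz error bound for subspaces with universal constants. Theorem 3 makes it algorithmic.

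The bound also justifies the eigengap heuristic, which reads the number of clusters from a jump in the spectrum. To our knowledge, previous theorems that derive all $r$ clusters from such a jump lose factors that grow with $r$ [5–8]. Theorem 4 shows that a jump by a sufficiently large universal factor is enough for every $r$.

Section 2 reviews the existing error bounds. Section 3 presents the new bounds and the algorithm, and Section 4 applies them. Section 5 is the conclusion. The longer proofs, and an account of the ideas taken from earlier work, are in the Appendix.

## 2 A Recap of Error Bounds for NSOMs

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The $j$th column of $X$ is $x_j$. The operations $|v|$ and $v_\pm=\max\{\pm v,0\}$ act component-wise. For $1\le r\le n$, let
$$
\mathcal S^{n,r}=\{X\in\mathbb R^{n\times r}\mid X^\top X=I\},\qquad \mathcal S_+^{n,r}=\mathcal S^{n,r}\cap\mathbb R_+^{n\times r}.
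$$
The columns of an NSOM $Y\in\mathcal S_+^{n,r}$ are non-negative unit vectors with disjoint supports.

Let $\mathcal V\subseteq\mathcal X$ be compact. Suppose that $h$ vanishes on $\mathcal V$ and that ${\rm dist}(X,\mathcal V)\le\nu h(X)$ on $\mathcal X$. The error bound principle states that, if $f$ is $K$-Lipschitz in the same metric and $\lambda>K\nu$, then $f+\lambda h$ has the same minimizers over $\mathcal X$ as $f$ has over $\mathcal V$ [1].

The known bounds for $\mathcal S_+^{n,r}$ use the Frobenius distance. Those in [2, 3] have constants of order $\sqrt r$. Chen, He and Zhang [4] proved
$$
\min_{Y\in\mathcal S_+^{n,r}}\|X-Y\|_{\rm F}\le 5r^{3/4}\big(\|X_-\|_{\rm F}^{1/2}+\|X^\top X-I\|_{\rm F}^{1/2}\big).\tag{1}
$$
All three proofs keep the largest entry in each row and then normalize the columns.

## 3 Spectral-Norm Error Bound Analysis

The first two subsections treat non-negative matrices. The remaining ones treat subspaces, which is the harder case.

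### 3.1 Example: A Cluster Lost by Row-Wise Rounding

For $r\ge2$ and $0<t<1$, consider
$$
X=\begin{bmatrix}\mathbf 1/\sqrt{r-1}&tI\\ 0&I\end{bmatrix}\in\mathbb R^{2(r-1)\times r}.
$$
Deleting the block $tI$ gives an NSOM at spectral distance $t$. Yet once $r-1>t^{-2}$, no row has its largest entry in the first column. Row-wise rounding then erases that column. Many small perturbations can thus overwhelm one cluster, and the columns have to be reweighted before they are compared.

### 3.2 A Dimension-Free Error Bound for NSOMs

**Theorem 1 (error bound for non-negative matrices).** *For any $X\in\mathbb R_+^{n\times r}$,*
$$
\min_{Y\in\mathcal S_+^{n,r}}\|X-Y\|\le4\,\|X^\top X-I\|^{1/2}.
$$

*Proof of Theorem 1:* Let $\varepsilon=\|X^\top X-I\|$. If $\varepsilon\ge1/3$, every NSOM is within $1+\sqrt{1+\varepsilon}\le4\sqrt\varepsilon$ of $X$. Suppose that $\varepsilon<1/3$.

Let $G$ be the off-diagonal part of $X^\top X$. It is symmetric and non-negative, and $\|G\|\le2\varepsilon$. The Perron–Frobenius theorem, applied to each irreducible block, gives a positive vector $p$ with $Gp\le2\varepsilon p$.

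In each row $i$ of $X$, keep one entry that maximizes $p_jx_{ij}$. Let $E$ consist of the deleted entries. A deleted entry satisfies $x_{ij}\le\sum_{l\ne j}p_lx_{il}/p_j$. Hence the $j$th column of $E$ has squared norm at most $(Gp)_j/p_j\le2\varepsilon$. It follows that $0\le E^\top E\le G+2\varepsilon I$ component-wise, and so $\|E\|\le2\sqrt\varepsilon$.

The columns of $X-E$ have disjoint supports, and their squared norms lie in $[1-3\varepsilon,1+\varepsilon]$. Normalizing them gives an NSOM $Y$ with $\|X-Y\|\le2\sqrt\varepsilon+3\varepsilon\le4\sqrt\varepsilon$. $\blacksquare$

Converting (1) to spectral norms would give $5r$ in place of $4$. The exponent $1/2$ cannot be raised: the matrix with rows $(1,0)$, $(0,1)$, $(t,t)$ has residual $2t^2$ and distance at least $t$.

By the error bound principle,
$$
\min_{X\ge0}\ f(X)+\lambda\|X^\top X-I\|^{1/2}
$$
is an exact penalization whenever $f$ is $K$-Lipschitz in the spectral norm and $\lambda>4K$.

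### 3.3 Example: The Spectral Relaxation of ONMF

For a non-negative data matrix $M$, the ONMF problem can be written as [2]
$$
\max_{Y\in\mathcal S_+^{n,r}}{\rm tr}(Y^\top M^\top MY).\tag{2}
$$
Dropping non-negativity gives principal component analysis (PCA). A PCA solution $X$ is determined only up to rotation, so its negative entries do not indicate whether the relaxation is accurate. The relevant quantity is
$$
d(X)=\min_{Y\in\mathcal S_+^{n,r}}\|XX^\top-YY^\top\|.
$$
This is the sine of the largest principal angle between the range of $X$ and the nearest NSOM range. We want to bound $d(X)$ by a residual that does not involve a search over rotations or partitions.

### 3.4 A Two-Sided Error Bound for Subspaces

For $X\in\mathcal S^{n,r}$, define the *absolute-value defect*
$$
\eta(X)=\max_{\|a\|=1}\big\|(I-XX^\top)\,|Xa|\,\big\|.
$$
It depends only on the range of $X$. It vanishes on NSOMs, because $|Ya|=Y|a|$.

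**Theorem 2 (error bound for subspaces).** *For all $n\ge r\ge1$ and any $X\in\mathcal S^{n,r}$,*
$$
\tfrac12\,\eta(X)\le d(X)\le\nu\,\eta(X),\qquad \nu=10^9.
$$
*If $\eta(X)\le10^{-9}$, then $d(X)\le250\,\eta(X)$.*

The proof is in Appendix B. We have not tried to optimize the constants.

Theorem 2 gives an exact penalty with no square root. Suppose that $g$ is $K$-Lipschitz in the spectral norm and that $\lambda>K\nu$. Then the minimizers of $g(XX^\top)+\lambda\eta(X)$ over $\mathcal S^{n,r}$ are exactly the rotations of the minimizers of $g(YY^\top)$ over $\mathcal S_+^{n,r}$. We do not claim that $\eta$ is easy to evaluate exactly. However, the NSOM promised by Theorem 2 can be found without evaluating it.

**Theorem 3 (approximate projection).** *There is a deterministic algorithm that, given $X\in\mathcal S^{n,r}$, returns $Y\in\mathcal S_+^{n,r}$ with*
$$
\|XX^\top-YY^\top\|\le\min\{10^5\,d(X),\ \nu\,\eta(X)\}.
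$$
*If $d(X)\le10^{-5}$, the error is at most $36\,d(X)$. The algorithm uses a number of arithmetic operations, comparisons and square roots that is polynomial in $n$.*

The algorithm and its analysis are in Appendix C.

### 3.5 Insights and Further Remarks

The proof of Theorem 2 builds an NSOM one column at a time. It has three ingredients.

1. *It suffices to control single columns.* Absolute value removes random signs from a sum of disjointly supported vectors. This converts a bound on each column into a spectral-norm bound.
2. *A column can be added.* If fewer than $r$ columns have been found, an unused direction of the subspace either supplies a new column or splits an old one. This step increases the error.
3. *The increase can be undone.* A row-wise power map suppresses the overlap between columns. This map consists of Hermite coefficients of the absolute value function, so it nearly preserves the subspace. A fixed-point choice of weights makes the improvement hold for all columns at once.

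The third step returns the error to $O(\eta)$ after every addition. This is why nothing accumulates over the $r$ steps.

## 4 Results in Different Applications

### 4.1 Orthogonal Non-Negative Matrix Factorization

Let $R$ be symmetric with non-negative off-diagonal entries and eigenvalues $\mu_1\ge\dots\ge\mu_n$. Suppose that $r<n$ and $\mu_1>\mu_{r+1}$, and let $X$ contain $r$ leading orthonormal eigenvectors. For a unit vector $v$ in the range of $X$,
$$
(\mu_1-\mu_{r+1})\big\|(I-XX^\top)|v|\big\|^2\le|v|^\top(\mu_1I-R)|v|\le v^\top(\mu_1I-R)v\le\mu_1-\mu_r .
$$
This bounds $\eta(X)$, and Theorem 3 gives the following.

**Corollary 1.** *In this setting, let $\theta=(\mu_1-\mu_r)/(\mu_1-\mu_{r+1})$. The NSOM returned by Theorem 3 satisfies $\|XX^\top-YY^\top\|\le\nu\sqrt\theta$.*

For $R=M^\top M$, we obtain
$$
{\rm tr}(Y^\top RY)\ge\sum_{j\le r}\mu_j\|Y^\top x_j\|^2\ge(1-\nu^2\theta)\sum_{j\le r}\mu_j .
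$$
The last sum is the PCA upper bound for (2). A sufficiently flat and well-separated leading spectrum therefore certifies that ONMF nearly matches PCA, whatever $r$ is.

### 4.2 Non-Negative Projectors

Lifted formulations of clustering use the variable $Z=YY^\top$ with the constraints $Z\ge0$ and $Z^2=Z$.

**Corollary 2.** *For any symmetric $Z\in\mathbb R_+^{n\times n}$, there is a component-wise non-negative orthogonal projector $\Pi$ with*
$$
\|Z-\Pi\|\le(2\nu+1)\,\|Z^2-Z\|^{1/2}.
$$

*Proof of Corollary 2:* Let $\varepsilon=\|Z^2-Z\|$. Rounding each eigenvalue of $Z$ to the nearer of $0$ and $1$ gives a projector $P$ with $\|Z-P\|\le\min\{2\varepsilon,\sqrt\varepsilon\}$. If $P=0$, take $\Pi=0$. Otherwise, for a unit vector $v$ in the range of $P$,
$$
|v|^\top P|v|\ge|v|^\top Z|v|-2\varepsilon\ge v^\top Zv-2\varepsilon\ge1-4\varepsilon .
$$
The defect of this range is therefore at most $2\sqrt\varepsilon$, and Theorem 2 applies. $\blacksquare$

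### 4.3 Spectral Clustering

Consider a graph on $[n]=\{1,\dots,n\}$ with a symmetric non-negative weight matrix $W$. Loops are allowed, and the degrees $d_i=\sum_lw_{il}$ are positive. Let $D={\rm Diag}(d_1,\dots,d_n)$, and write
$$
{\rm vol}(S)=\sum_{i\in S}d_i,\qquad w(S,T)=\sum_{i\in S,\,l\in T}w_{il}.
$$
Let $0=\lambda_1\le\dots\le\lambda_n\le2$ be the eigenvalues of $I-D^{-1/2}WD^{-1/2}$. Let $X$ contain orthonormal eigenvectors for the first $r$ of them.

**Theorem 4 (dimension-free eigengap theorem).** *There are universal constants $\theta_0,C>0$ with the following property. Suppose that $1\le r<n$, $\lambda_{r+1}>0$ and $\theta:=\lambda_r/\lambda_{r+1}\le\theta_0$. Then there are disjoint non-empty sets $S_1,\dots,S_r$ such that:*

*(a) The NSOM $Y$ with columns $D^{1/2}\mathbf 1_{S_j}/\sqrt{{\rm vol}(S_j)}$ satisfies $\|XX^\top-YY^\top\|\le C\sqrt\theta$. The vertices outside the sets have total volume at most $C\theta\,{\rm vol}([n])$.*

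*(b) For every $j$,*
$$
\frac{w(S_j,[n]\setminus S_j)}{{\rm vol}(S_j)}\le C\,\frac{\lambda_r}{\sqrt{\lambda_{r+1}}}.
$$

*(c) For every $j$ and every $T\subseteq S_j$ with ${\rm vol}(T)\le{\rm vol}(S_j)/2$,*
$$
w(T,S_j\setminus T)\ge\frac{\lambda_{r+1}}{16}\,{\rm vol}(T).
$$

*Given the eigendecomposition, sets satisfying (a) and (b) can be found in polynomial time in exact arithmetic.*

The proof is in Appendix D. Part (c) is an existence statement.

We compare Theorem 4 with earlier results.

- Davies [5] obtained approximations of type (a) for symmetric Markov semigroups, with constants that grow with $r$.
- Lee, Oveis Gharan and Trevisan [6] found $r$ disjoint sets of conductance $O(r^2\sqrt{\lambda_r})$ in every graph. They also proved a conductance bound independent of $r$ under a gap assumption. That result needs an eigenvalue ratio of order $\log^2r$ and gives up a fixed fraction of the sets.
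- Kwok et al. [7] proved a bound of type (b), with no gap assumption but with a factor polynomial in $r$.
- Oveis Gharan and Trevisan [8] obtained partitions with inner and outer conductance guarantees. Their gap assumption and their bounds involve powers of $r$.
- The analyses of spectral clustering in [9, 10] compare $\lambda_{r+1}$ with the conductance of the best $r$-way partition. There, the existence of good clusters is part of the hypothesis.

Some gap assumption is necessary. Without one, noisy hypercubes force a conductance of order $\sqrt{\lambda_r\log r}$ [6].

It is also necessary to leave some vertices uncovered. Take $r\ge2$ vertices with loops of weight $1$, and join each to a common hub by an edge of weight $t$. Then $\lambda_r=t/(1+t)$ and $\lambda_{r+1}=1+\lambda_r$. In any partition into $r$ parts, the part containing the hub has at most one other vertex. For fixed $t$, its conductance tends to $1$ as $r\to\infty$.

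## 5 Conclusion

We showed that approximate closure under absolute value determines, up to universal constants, how far a subspace is from having a non-negative orthonormal basis. A nearly closest such basis can be computed in polynomial time. Consequently, a sufficiently large constant eigenvalue ratio guarantees all $r$ clusters of a graph with no loss in $r$. The proved constants are too large for practical certification, and determining the smallest admissible ratio remains open.

## Appendix

### A. Some Basic Results

Fix $X\in\mathcal S^{n,r}$. Let $\mathcal W$ be its range, and let $P=XX^\top$ and $Q=I-P$. Let $\eta$ be any positive number with $\eta\ge\eta(X)$.

Since $\||v|-|Pv|\|\le\|Qv\|$ and $v_\pm=(|v|\pm v)/2$, every $v\in\mathbb R^n$ satisfies
$$
\|Q|v|\|\le\eta\|v\|+\|Qv\|,\qquad\|Qv_\pm\|\le\tfrac\eta2\|v\|+\|Qv\|.\tag{3}
$$
For $Y\in\mathcal S_+^{n,m}$, define the *column error*
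$$
e(Y)=\max_j\|Qy_j\|.
$$
When $m=r$, we use the standard identity $\|P-YY^\top\|=\|QY\|\le1$.

**Lemma 1.** *Let $Y\in\mathcal S_+^{n,m}$. Then $\|QYa\|\le(e(Y)+\eta)\|a\|$ for every $a\ge0$, and $\|QY\|\le\sqrt2\,(e(Y)+\eta)$.*

*Proof of Lemma 1:* Let $v=\sum_js_ja_jy_j$, where the $s_j$ are independent uniform signs. Then
$$
\mathbb E\|Qv\|^2=\sum_ja_j^2\|Qy_j\|^2\le e(Y)^2\|a\|^2.
$$
For every choice of signs, $|v|=Ya$ and $\|v\|=\|a\|$. Applying (3) to the best choice proves the first claim. The second follows by writing a general $a$ as $a_+-a_-$. $\blacksquare$

The next lemma converts weighted Frobenius bounds into bounds on every column.

**Lemma 2.** *Let $M^{(1)}(p),\dots,M^{(q)}(p)\in\mathbb R^{n\times m}$ depend continuously on a positive vector $p\in\mathbb R^m$. Suppose that $\|M^{(k)}(p)\|_{\rm F}\le c_k\|p\|$ for all $p$ and $k$, where $c_k>0$. Then there is $p\in[1,\sqrt{2m}]^m$ for which the columns satisfy*
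$$
\|m_j^{(k)}(p)\|\le\sqrt{2q}\,c_k\,p_j\qquad\text{for all }j,k.
$$

*Proof of Lemma 2:* Let $\mathcal K=\{z\in\mathbb R^m\mid z\ge\mathbf 1,\ \mathbf 1^\top z=2m\}$. For $z\in\mathcal K$, put $p_j=\sqrt{z_j}$ and
$$
g_j(z)=\frac1{2q}\sum_k\frac{\|m_j^{(k)}(p)\|^2}{c_k^2},\qquad T_j(z)=g_j(z)+2-\frac1m\sum_lg_l(z).
$$
The hypothesis gives $\sum_jg_j(z)\le m$. Thus $T_j(z)\ge g_j(z)+1$, and $T$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point. There, $g_j(z)\le z_j$ for every $j$. $\blacksquare$

For $A\in\mathbb R^{n\times m}$, define the *overlap matrix* by
$$
\mathcal R(A)_{ij}=\min\Big\{|a_{ij}|,\ \max_{l\ne j}|a_{il}|\Big\},
$$
where an empty maximum is zero.

**Lemma 3.** *If $B$ has at most one non-zero entry in each row, then $\|\mathcal R(A)\|_{\rm F}\le\sqrt2\,\|A-B\|_{\rm F}$.*

*Proof of Lemma 3:* The case $m=1$ is trivial. Otherwise, let $t_1\ge\dots\ge t_m$ be the magnitudes in a row of $A$. That row of $\mathcal R(A)$ has squared norm $t_2^2+\sum_{l\ge2}t_l^2$. That row of $A-B$ has squared norm at least $\sum_{l\ge2}t_l^2$. $\blacksquare$

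### B. Proof of Theorem 2

We first show how to add a column.

**Lemma 4 (extension).** *Let $Y\in\mathcal S_+^{n,m}$ with $m<r$, and let $L\ge2$. There is $Y'\in\mathcal S_+^{n,m+1}$ with*
$$
e(Y')\le\frac2L+25L\,(e(Y)+\eta).
$$

*Proof of Lemma 4:* Put $\varepsilon=e(Y)+\eta$. Since $m<r$, there is a unit vector $g\in\mathcal W$ with $Y^\top g=0$. Let $S_j$ be the support of $y_j$. Let $g_j$ be the vector that equals $g$ on $S_j$ and zero elsewhere, and put $\alpha_j=\|g_j\|$. For $J\subseteq[m]$, define
$$
h_J=L\sum_{j\in J}\alpha_jy_j .
$$
Then $\|h_J\|\le L$, and $\|Qh_J\|\le L\varepsilon$ by Lemma 1. Let $v=(|g|-h_{[m]})_+$.

*Case 1: $\|v\|\ge1/4$.* By (3),
$$
\|Qv\|\le\tfrac\eta2(1+L)+\eta+L\varepsilon\le3L\varepsilon .
$$
Take $v/\|v\|$ as the new column. Its error is at most $12L\varepsilon$.

Set the old columns to zero on the support of $v$. On that support $L\alpha_jy_j<|g|$, so the part removed from $y_j$ has norm at most $1/L$. (Nothing is removed if $\alpha_j=0$.) After normalization, each old column has error at most
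$$
\frac{\varepsilon+1/L}{1-1/L}\le2\varepsilon+\frac2L.
$$

*Case 2: $\|v\|<1/4$.* Let $t_j$ be $g_j$ clipped component-wise to the interval between $-L\alpha_jy_j$ and $L\alpha_jy_j$. Then
$$
\sum_{j\in J}t_j=\tfrac12\big(|g+h_J|-|g-h_J|\big).
$$
By (3), the image of this vector under $Q$ has norm at most $\eta(1+L)+L\varepsilon\le3L\varepsilon$. Every signed sum of the $t_j$ is a difference of two such vectors. Averaging over the signs gives
$$
\sum_j\|Qt_j\|^2\le36L^2\varepsilon^2.\tag{4}
$$

We have $v=|g_j-t_j|$ on $S_j$, and $v=|g|$ outside all the supports. Let
$$
\mathcal J=\{j\mid\alpha_j>0,\ \|g_j-t_j\|\le\alpha_j/2\}.
$$
The squared norm of $g$ outside $\bigcup_{j\in\mathcal J}S_j$ is at most $4\|v\|^2<1/4$. Hence $\sum_{j\in\mathcal J}\alpha_j^2\ge3/4$. By (4), an index $j\in\mathcal J$ that minimizes $\|Qt_j\|/\alpha_j$ satisfies $\|Qt_j\|\le7L\varepsilon\alpha_j$.

For this $j$, let $z'=t_j-(y_j^\top t_j)y_j$. Since $g_j$ is orthogonal to $y_j$, we have $\|z'\|\ge\alpha_j/2$. Since $\|t_j\|\le\alpha_j$, we have $\|Qz'\|\le8L\varepsilon\alpha_j$. Thus $z=z'/\|z'\|$ is supported in $S_j$, is orthogonal to $y_j$, and satisfies $\|Qz\|\le16L\varepsilon$.

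As $\beta$ runs from $0$ to $\pi$, the unit vector $u=y_j\cos\beta+z\sin\beta$ moves from $y_j$ to $-y_j$. For some $\beta$, we therefore have $\|u_+\|=\|u_-\|=1/\sqrt2$. By (3),
$$
\|Qu_\pm\|\le\tfrac\eta2+\varepsilon+16L\varepsilon\le17L\varepsilon .
$$
Replace $y_j$ by the two columns $\sqrt2u_+$ and $\sqrt2u_-$. Their errors are at most $25L\varepsilon$. $\blacksquare$

We next show how to reduce the error.

**Lemma 5 (error reduction).** *Let $Y\in\mathcal S_+^{n,m}$ satisfy $e(Y)\le\delta$, where $0<\delta\le1/100$. There is $Y'\in\mathcal S_+^{n,m}$ with $e(Y')\le\delta/3+114\eta$.*

*Proof of Lemma 5:* For a positive vector $p$, let $B=Y{\rm Diag}(p)$ and $A=PB$. Then
$$
\|A\|_{\rm F}\le\|p\|,\qquad\|A-B\|_{\rm F}\le\delta\|p\|.
$$
Define $\Psi:\mathbb R^m\to\mathbb R_+^m$ by
$$
\Psi(a)_j=a_j^{10}/\|a\|^9,\qquad\Psi(0)=0.
$$
Let $U$ be obtained by applying $\Psi$ to every row of $A$. We claim that
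$$
\|QU\|_{\rm F}\le23\eta\|p\|,\qquad\|U-B\|_{\rm F}\le19\delta\|p\|,\qquad\|\mathcal R(A)\|_{\rm F}\le\sqrt2\,\delta\|p\|.\tag{5}
$$

The third bound is Lemma 3.

For the second, let $a\ne0$ and $s=a/\|a\|$. The Jacobian of $\Psi$ at $a$ is $10\,{\rm Diag}(s^9)-9s^{10}s^\top$, with component-wise powers. Its norm is at most $19$. Since $\Psi$ is continuous at zero, it is $19$-Lipschitz. Moreover, $\Psi$ fixes every row of $B$. This gives the second bound.

For the first, let $\gamma\sim\mathcal N(0,I_m)$. Let $H={\rm He}_{10}/\sqrt{10!}$ be the normalized probabilists' Hermite polynomial of degree ten. For a unit vector $s$, we have the standard identity
$$
\mathbb E[H(\gamma_j)\mid s^\top\gamma]=s_j^{10}H(s^\top\gamma).
$$
Applying it to each row of $A$ gives
$$
\mathbb E\big[\,|A\gamma|\,H(\gamma_j)\big]=c\,u_j,\qquad c=\mathbb E\big[|\gamma_1|H(\gamma_1)\big]=\sqrt{\frac2\pi}\,\frac{105}{\sqrt{10!}}>\frac1{23}.
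$$
The value of $c$ follows from two integrations by parts and ${\rm He}_8(0)=105$. The random variables $H(\gamma_1),\dots,H(\gamma_m)$ are orthonormal, and $A\gamma\in\mathcal W$. Bessel's inequality therefore yields
$$
c^2\|QU\|_{\rm F}^2\le\mathbb E\big\|Q|A\gamma|\big\|^2\le\eta^2\,\mathbb E\|A\gamma\|^2\le\eta^2\|p\|^2 .
$$
This proves (5).

The three matrices in (5) are continuous in $p$. Lemma 2 with $q=3$ gives a $p$ such that, for every $j$,
$$
\|Qu_j\|\le57\eta\,p_j,\qquad\|u_j-p_jy_j\|\le47\delta\,p_j,\qquad\|\mathcal R(A)_{\cdot j}\|\le\sqrt{12}\,\delta\,p_j.
$$

In each row of $U$, keep one entry at which $|a_{ij}|$ is largest, and call the result $\tilde U$. At a deleted position, $|a_{ij}|=\mathcal R(A)_{ij}$, and $a_{ij}^2$ is at most half the squared norm of that row of $A$. Hence $u_{ij}\le2^{-9/2}\mathcal R(A)_{ij}$ there, and
$$
\|u_j-\tilde u_j\|\le2^{-9/2}\sqrt{12}\,\delta p_j\le\delta p_j/6 .
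$$
It follows that
$$
\|\tilde u_j\|\ge(1-48\delta)p_j\ge p_j/2,\qquad\|Q\tilde u_j\|\le(57\eta+\delta/6)p_j.
$$
The columns of $\tilde U$ are non-negative and have disjoint supports. Normalizing them gives $Y'$. $\blacksquare$

We now prove the upper bound in Theorem 2. Suppose that $0<\eta\le10^{-9}$, and let $e_m$ be the minimum of $e(\cdot)$ over the compact set $\mathcal S_+^{n,m}$. Applying Lemma 5 to a minimizer shows that
$$
e_m\le1/100\quad\Longrightarrow\quad e_m\le171\eta.\tag{6}
$$
The column $|x_1|$ shows that $e_1\le\eta$. If $m<r$ and $e_m\le171\eta$, then Lemma 4 with $L=400$ gives
$$
e_{m+1}\le\tfrac1{200}+10^4\cdot172\,\eta<\tfrac1{100}.
$$
By (6) and induction, $e_r\le171\eta$. Lemma 1 now gives $d(X)\le172\sqrt2\,\eta\le250\eta$.

Take $\eta=\eta(X)$, or let $\eta\downarrow0$ if $\eta(X)=0$. This covers all $X$ with $\eta(X)\le10^{-9}$. For the others, $d(X)\le1\le\nu\,\eta(X)$.

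For the lower bound, let $Y$ attain $d(X)$. Let $v\in\mathcal W$ be a unit vector, and put $v'=YY^\top v$. Then $\||v|-|v'|\|\le d(X)$. The vector $|v'|$ lies in the range of $Y$ and has norm at most one, so $\|Q|v'|\|\le d(X)$. Thus $\eta(X)\le2d(X)$. $\blacksquare$

### C. Proof of Theorem 3

Lemma 4 is constructive. In Case 2, the vector $u$ is found by solving $\|(z+\tau y_j)_+\|^2=\|(z+\tau y_j)_-\|^2$ and normalizing. This equation is piecewise quadratic in $\tau$, with at most $n$ breakpoints.

Lemma 5 needs a Brouwer fixed point, so the algorithm uses the following procedure instead.

**Cleaning procedure**, for $Y\in\mathcal S_+^{n,m}$.

1. Let $J_j$ be the diagonal matrix with entries $+1$ on the support of $y_j$ and $-1$ elsewhere. Form the matrix $V$ with columns $v_j=(PJ_jPy_j)_+$.
2. For a positive vector $p$, round $V$ by keeping, in each row, one entry that maximizes $p_jv_{ij}$. Let $\ell_j(p)$ be the norm of the part deleted from $v_j$.
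3. Start from $p=\mathbf 1$. Repeat $\lceil m\log_2(8m)\rceil$ times: double one $p_j$ for which $\ell_j(p)$ is largest.
4. Among the vectors $p$ visited, choose one that minimizes $\max_j\ell_j(p)$. Return the corresponding rounded matrix, with normalized columns.

The full algorithm starts from the column $|x_1|$. It alternates Lemma 4, with $L=16$, and the cleaning procedure until it has $r$ columns. If a zero column occurs, it returns an arbitrary member of $\mathcal S_+^{n,r}$. The number of operations is polynomial in $n$.

**Lemma 6.** *Suppose that $d(X)\le\delta$, where $0<\delta\le10^{-5}$. If $e(Y)\le1/4$, the cleaning procedure returns an NSOM with column error at most $23\delta$.*

*Proof of Lemma 6:* Since $J_jy_j=y_j$, we have $\|PJ_jPy_j-y_j\|\le2e(Y)\le1/2$. Since $y_j\ge0$, it follows that $\|v_j-y_j\|\le1/2$, and so $\|v_j\|\ge1/2$.

Let $Y^*$ attain $d(X)$, and let $P^*=Y^*Y^{*\top}$. Let $\alpha_{lj}$ be the squared norm of $y_l^*$ on the support of $y_j$. Then
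$$
v_j^*:=(P^*J_jP^*y_j)_+=\sum_{l=1}^r(2\alpha_{lj}-1)_+\,(y_j^\top y_l^*)\,y_l^* .
$$
Because $\sum_j\alpha_{lj}\le1$, each $l$ contributes to at most one $j$. The vectors $v_j^*$ therefore have disjoint supports. They lie in the range of $P^*$ and have norm at most one. Hence
$$
\|v_j-v_j^*\|\le2\delta,\qquad\|Qv_j\|\le3\delta .
$$

By Lemma 3, $\|\mathcal R(V{\rm Diag}(p))\|_{\rm F}\le2\sqrt2\,\delta\|p\|$ for every positive $p$. Let $\rho_j(p)$ be the norm of the $j$th column of this overlap matrix, divided by $p_j$. Explicitly,
$$
\rho_j(p)^2=\sum_i\min\Big\{v_{ij},\ \max_{l\ne j}\frac{p_l}{p_j}v_{il}\Big\}^2,
$$
and $\ell_j(p)\le\rho_j(p)$. Lemma 2 with $q=1$ gives $\bar p\in[1,\sqrt{2m}]^m$ with $\rho_j(\bar p)\le4\delta$ for all $j$. The vector $\bar p$ is used only in the analysis.

If $p\le2\bar p$ and $p_j\ge\bar p_j$, then $p_l/p_j\le2\bar p_l/\bar p_j$ for all $l$. In that case $\ell_j(p)\le2\rho_j(\bar p)\le8\delta$. Consequently, while the largest loss exceeds $8\delta$, Step 3 doubles only coordinates with $p_j<\bar p_j$, and the inequality $p\le2\bar p$ is preserved.

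Each coordinate can be doubled in this way at most $\frac12\log_2(8m)$ times. Some visited $p$ therefore has all losses at most $8\delta$. The output has column error at most $11\delta/(\frac12-8\delta)\le23\delta$. $\blacksquare$

Let $\delta$ be as in Lemma 6. By the lower bound in Theorem 2, we may take $\eta=2\delta$. The first column has error at most $2\delta$. If the current column error is at most $23\delta$, then after extension it is at most
$$
\tfrac18+400\cdot25\,\delta\le\tfrac14,
$$
and cleaning restores the bound $23\delta$. By Lemma 1, the final matrix satisfies $\|QY\|\le25\sqrt2\,\delta\le36\delta$.

The algorithm does not depend on $\delta$. Its error is therefore at most $36\,d(X)$ whenever $d(X)\le10^{-5}$. The error never exceeds one, so it is always at most $10^5d(X)$. Finally, Theorem 2 bounds it by $9000\,\eta(X)$ when $\eta(X)\le10^{-9}$, and otherwise it is at most $1\le\nu\,\eta(X)$. $\blacksquare$

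### D. Proof of Theorem 4

We use the inner product $\langle f,g\rangle=\sum_id_if(i)g(i)$. The isometry $f\mapsto D^{1/2}f$ preserves supports and commutes with absolute value, so the preceding results apply in this space. Let
$$
\mathcal L=I-D^{-1}W,\qquad\mathcal E(f)=\langle f,\mathcal Lf\rangle=\tfrac12\sum_{i,l}w_{il}\big(f(i)-f(l)\big)^2,\qquad\Lambda=\lambda_{r+1}.
$$
Now $P$ projects onto the span of the first $r$ eigenfunctions of $\mathcal L$, and
$$
\Lambda\|Qf\|^2\le\mathcal E(f)\quad\text{for every }f.\tag{7}
$$
The symbol $\lesssim$ hides universal constants, and $\theta_0<1$ is taken to be sufficiently small.

*Step 1: Disjointly supported functions.* A $1$-Lipschitz function $\psi:\mathbb R\to\mathbb R$ does not increase $\mathcal E$. Applying (7) to $\psi(Pu)$ gives, for every $u$,
$$
\|Q\psi(u)\|\le\|Qu\|+\sqrt\theta\,\|u\|.\tag{8}
$$
In particular, $\eta(X)\le\sqrt\theta$. Theorem 3 gives non-negative unit functions $u_1,\dots,u_r$ with disjoint supports. The projector $P'$ onto their span satisfies $\|P-P'\|\lesssim\sqrt\theta$.

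*Step 2: Indicator functions.* Fix $j$. For $c\ge0$, let $\psi_c(t)=2\min\{t,c\}-t$. This function is $1$-Lipschitz and vanishes at zero. The quantity $\langle\psi_c(u_j),u_j\rangle$ is continuous and piecewise linear in $c$. It equals $-1$ at $c=0$ and $1$ for large $c$. Choose $c>0$ at which it vanishes.

The function $\psi_c(u_j)$ is supported in the support of $u_j$, so it is now orthogonal to every $u_l$. Its norm is at most one. By (8),
$$
\|\psi_c(u_j)\|=\|(I-P')\psi_c(u_j)\|\le\|P-P'\|+\|Qu_j\|+\sqrt\theta\lesssim\sqrt\theta .
$$
Let $A_j=\{u_j>c\}$ and $V_j={\rm vol}(A_j)$. We have $|\psi_c(u_j)|=|u_j-2c\mathbf 1_{A_j}|$. Thus $u_j$ is within $O(\sqrt\theta)$ of a multiple of $\mathbf 1_{A_j}$. The sets $A_j$ are disjoint and non-empty, and
$$
\|Q\mathbf 1_{A_j}\|^2\lesssim\theta V_j.\tag{9}
$$

It follows that (a) holds for any disjoint sets $S_j$ with
$$
{\rm vol}(S_j\triangle A_j)\lesssim\theta V_j\quad\text{for all }j.\tag{10}
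$$
Indeed, their normalized indicators have column error $O(\sqrt\theta)$, and Lemma 1 gives the projector bound. Applying that bound to the constant function, which is in the range of $P$, bounds the uncovered volume.

*Step 3: Outer conductance.* Let
$$
f_j=(I+\mathcal L/\Lambda)^{-1}\mathbf 1_{A_j}=\frac\Lambda{1+\Lambda}\sum_{k\ge0}\Big(\frac{D^{-1}W}{1+\Lambda}\Big)^k\mathbf 1_{A_j}.
$$
Then $f_j\ge0$ and $\sum_jf_j\le1$.

For an eigenvalue $\lambda\le\lambda_r$, we have $\lambda/(\Lambda+\lambda)\le\theta$ and $\lambda/(1+\lambda/\Lambda)^2\le\theta\Lambda$. For every eigenvalue, these two expressions are at most $1$ and $\Lambda$, respectively. Expanding in eigenfunctions and using (9) gives
$$
\|f_j-\mathbf 1_{A_j}\|^2\lesssim\theta V_j,\qquad\mathcal E(f_j)\lesssim\theta\Lambda V_j.\tag{11}
$$

Let $M_j=\{1/4<f_j<7/8\}$. By (11), ${\rm vol}(M_j)\lesssim\theta V_j$. Consider an edge that is cut by $\{f_j>t\}$ for some $t\in[1/2,3/4]$. Either it has an endpoint in $M_j$, or $f_j$ changes by at least $5/8$ across it. By the Cauchy–Schwarz inequality and $\Lambda\le2$,
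$$
\int_{1/2}^{3/4}w(\{f_j>t\},\{f_j\le t\})\,dt\le\sqrt{{\rm vol}(M_j)\,\mathcal E(f_j)}+\tfrac85\mathcal E(f_j)\lesssim\theta\sqrt\Lambda\,V_j .
$$
Choose $t_j\in[1/2,3/4]$ to minimize the cut, and put $B_j=\{f_j>t_j\}$. These sets are disjoint because $\sum_jf_j\le1$. They satisfy (10) by (11). Since $\theta\sqrt\Lambda=\lambda_r/\sqrt{\lambda_{r+1}}$, they satisfy both (a) and (b). All steps so far take polynomial time.

*Step 4: Inner conductance.* Fix $j$. Call $T\subseteq B_j$ *sparse* if
$$
{\rm vol}(T)\le\tfrac34{\rm vol}(B_j),\qquad w(T,B_j\setminus T)\le\tfrac\Lambda{16}{\rm vol}(T).
$$
We show that every sparse set has volume $O(\theta V_j)$.

Let $q=(f_j-t_j)_+/(1-t_j)$. It takes values in $[0,1]$ and vanishes outside $B_j$. It is obtained from $f_j$ by a $4$-Lipschitz map that fixes $0$ and $1$. By (10) and (11),
$$
\|q-\mathbf 1_{B_j}\|^2\lesssim\theta V_j,\qquad\mathcal E(q)\lesssim\theta\Lambda V_j.
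$$
An edge-by-edge comparison gives $\mathcal E(q\mathbf 1_T)\le\mathcal E(q)+w(T,B_j\setminus T)$. For a sparse $T$, inequality (7) therefore implies
$$
\|Q\mathbf 1_T\|\le\tfrac14\sqrt{{\rm vol}(T)}+O\big(\sqrt{\theta V_j}\big).
$$
On the other hand, the squared distance from $\mathbf 1_T$ to the span of $\mathbf 1_{B_1},\dots,\mathbf 1_{B_r}$ is
$$
{\rm vol}(T)\Big(1-\frac{{\rm vol}(T)}{{\rm vol}(B_j)}\Big)\ge\tfrac14{\rm vol}(T).
$$
Property (a) for the sets $B_l$ then gives
$$
\|Q\mathbf 1_T\|\ge\tfrac12\sqrt{{\rm vol}(T)}-O\big(\sqrt{\theta V_j}\big).
$$
The two estimates imply ${\rm vol}(T)\lesssim\theta V_j$.

Let $T_j$ be a sparse set of maximum volume, possibly empty, and put $S_j=B_j\setminus T_j$. The sets $S_j$ satisfy (10), so (a) holds. Removing $T_j$ increases the cut by at most $\Lambda\,{\rm vol}(T_j)/16\lesssim\lambda_rV_j$, so (b) holds.

Suppose that some $T\subseteq S_j$ violates (c). Then $T$ is non-empty. For small $\theta_0$, the volume of $T_j\cup T$ is at most $\frac34{\rm vol}(B_j)$. Moreover,
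$$
w(T_j\cup T,\ S_j\setminus T)\le w(T_j,S_j)+w(T,S_j\setminus T)\le\tfrac\Lambda{16}{\rm vol}(T_j\cup T).
$$
Thus $T_j\cup T$ is sparse, which contradicts the choice of $T_j$. $\blacksquare$

### E. Relationship of the Proofs with Prior Work

Keeping one entry per row and normalizing comes from [2–4]. Section 3.1 shows why weights are needed in the spectral norm. Lemma 2 is an equilibrium argument of the Gale–Nikaido–Debreu type [11]. The use of weights to pass from an average estimate to a pointwise one is also familiar from the work of Rubio de Francia [12].

The strategy of alternating a lossy extension with an error reduction is taken from Kitaev's dimension-free rigidity theorem for approximate $C^*$-algebras [13]. That setting has a bounded multiplication, which is unavailable for Euclidean norms of vectors. Lemmas 1, 4 and 5 work with absolute values instead.

The connection between small eigenvalues and approximate closure under lattice operations goes back at least to Davies [5]. Oikhberg and Tradacete [14] study the stability of operators that almost preserve disjointness, a question related to Theorem 1. Kun [15] uses a self-improvement argument to decompose certain bounded-degree graphs into arbitrarily many expanders after changing a small fraction of the edges. That guarantee is an aggregate one and does not match the clusters to an eigenspace in spectral norm.

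In Appendix D, the thresholding of a nearly two-valued function follows the idea of [7]. Removing a maximal sparse set is a standard step in expander decomposition.

## References

[1] J. Liu, Y. Liu, W.-K. Ma, M. Shao and A. M.-C. So, "Extreme point pursuit—Part I: A framework for constant modulus optimization," arXiv:2403.06506, 2024.

[2] J. Liu, Y. Liu, W.-K. Ma, M. Shao and A. M.-C. So, "Extreme point pursuit—Part II: Further error bound analysis and applications," arXiv:2403.06513, 2024.

[3] B. Jiang, X. Meng, Z. Wen and X. Chen, "An exact penalty approach for optimization with nonnegative orthogonality constraints," *Math. Program.*, 2023.

[4] X. Chen, Y. He and Z. Zhang, "Tight error bounds for the sign-constrained Stiefel manifold," *SIAM J. Optim.*, 2025.

[5] E. B. Davies, "Metastable states of symmetric Markov semigroups II," *J. London Math. Soc.*, 1982.

[6] J. R. Lee, S. Oveis Gharan and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, 2014.

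[7] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan, "Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap," *Proc. STOC*, 2013.

[8] S. Oveis Gharan and L. Trevisan, "Partitioning into expanders," *Proc. SODA*, 2014.

[9] R. Peng, H. Sun and L. Zanetti, "Partitioning well-clustered graphs: Spectral clustering works!," *SIAM J. Comput.*, 2017.

[10] P. Macgregor and H. Sun, "A tighter analysis of spectral clustering, and beyond," *Proc. ICML*, 2022.

[11] D. Gale, "The law of supply and demand," *Math. Scand.*, 1955.

[12] J. L. Rubio de Francia, "Factorization theory and $A_p$ weights," *Amer. J. Math.*, 1984.

[13] A. Kitaev, "Almost-idempotent quantum channels and approximate $C^*$-algebras," arXiv:2405.02434, 2024.

[14] T. Oikhberg and P. Tradacete, "Almost disjointness preservers," *Canad. J. Math.*, 2017.

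[15] G. Kun, "On sofic approximations of property (T) groups," arXiv:1606.04471, 2016.
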